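# EXACT PRICING FOR SS/TDMA TRAFFIC ASSIGNMENT: A RANDOMIZED ALGORITHM WITH BIT COMPLEXITY ADDITIVE IN THE LENGTH OF THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Minoux (1986) solved the column generation subproblem for an $n\times n$ traffic matrix with $M$ nonzero entries in $O(Mn^2)$ arithmetic operations. On $B$-bit data this means $\tilde O(Mn^2B)$ bit operations, and we show that exact simplex multipliers can have $B=\Omega(M)$ even when the traffic values are small. We solve the subproblem exactly, with high probability, in $\tilde O(Mn^2+MB)$ bit operations. For full matrices and $B\ge n^2$ this is optimal up to logarithmic factors. For dense matrices, polynomially bounded integer traffic and exact simplex multipliers, the bound drops from $\tilde O(n^6)$ to $\tilde O(n^4)$. A deterministic variant takes $\tilde O(Mn^2+Mn^{3/2}B)$ bit operations. No gain is claimed for data that fit in a machine word.*

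Keywords: Column generation; assignment problem; bit complexity; randomized algorithms.

**Résumé.** — *Pour une matrice de trafic d'ordre $n$ ayant $M$ termes non nuls, et des données de $B$ bits, nous résolvons exactement le sous-problème de génération de colonnes de Minoux, avec forte probabilité, en $\tilde O(Mn^2+MB)$ opérations binaires au lieu de $\tilde O(Mn^2B)$.*

Mots clés : génération de colonnes ; affectation ; complexité binaire.

## 1. INTRODUCTION

In a satellite-switched time division multiple access (SS/TDMA) system, the traffic between $n$ earth stations is carried by a succession of *switching modes*. If traffic blocks cannot be split, each mode lasts as long as its largest block, and finding a shortest schedule is a set covering problem with one variable per mode.

Minoux (1986) solved the continuous relaxation of this problem by column generation. Each iteration raises the following question: *given the simplex multipliers, which mode has the least reduced cost?* His Theorem 1 answers it in $O(Mn^2)$ operations. It inserts the $M$ nonzero traffic entries in increasing order and repairs an optimal assignment after each insertion. The heaps of Fredman and Tarjan (1987) turn this bound into $O(M(M+n\log n))$. Objectives combining a bottleneck and a sum were studied further by Minoux (1989) and Punnen (1994).

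For the related incremental shortest path problem, Saha, Vassilevska Williams, Xu and Ye (2024) derived an $n^{4-o(1)}$ lower bound from a hypothesis on weighted cliques. Alman and Vassilevska Williams (2026) have since refuted that hypothesis, so it no longer excludes a smaller operation count.

All these bounds charge one unit for adding or comparing two data. Simplex multipliers, however, are quotients of determinants of order $M$, and Section 2 shows that they can have $\Omega(M)$ bits each. On a dense matrix the bound for exact pricing is therefore $\tilde O(n^6)$ bit operations, and we know of no better published bound. Even $n^{4-\varepsilon}$ operations on numbers of this length would cost $n^{6-\varepsilon}$.

The usual remedies do not remove this cost. Rounding or correcting the multipliers, as in Held, Cook and Sewell (2012) and Fukasawa and Poirrier (2017), gives valid lower bounds but changes the subproblem. The weight reduction of Frank and Tardos (1987) leaves polynomially many bits. Solving each threshold separately by scaling, even with the flow algorithm of Chen et al. (2022), rereads the multipliers up to $M$ times.

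We show that the length $B$ of the data need only be paid for once. Theorem 1 gives a Monte Carlo algorithm using $\tilde O(Mn^2+MB)$ bit operations. For simplex multipliers and polynomially bounded integer traffic, Minoux's bound thus holds, up to logarithms, as a count of *bit* operations. Theorem 2 gives a smaller saving, about $\sqrt n$ for long data, without randomization.

The method is to arrange each repair so that only $\tilde O(n)$ of its comparisons require a long sum to be examined. The others are inferred from these along cycles of logarithmic length. The closest earlier work we know is that of Karczmarz, Nadara and Sokołowski (2024), who use random primes and relations between nearly tied path sums to solve one shortest path problem with *short* rational weights. Here the weights themselves are long, and each repair must be made without rereading them. The classical tools we use are credited where they appear.

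## 2. THE COLUMN GENERATION SUBPROBLEM AND THE LENGTH OF ITS DATA

Let $t_1\le\dots\le t_M$ be the nonzero entries of a nonnegative $n\times n$ matrix $T$. After deleting empty rows and columns and padding to a square, we may assume $2\le n\le M$. A *mode* is a nonempty set $v$ of these entries, no two in the same row or column. Its cost is $c(v)=\max_{l\in v}t_l$. The relaxed covering problem minimizes $\sum_v c(v)x_v$ subject to $x\ge0$ and $\sum_{v\ni l}x_v\ge1$ for every $l$.

Given multipliers $\pi_1,\dots,\pi_M$ of any sign, write $\pi(v)=\sum_{l\in v}\pi_l$. The subproblem is:

$$\text{find a mode } v \text{ minimizing } c(v)-\pi(v). \tag{1}$$

The data are given after multiplication by a common denominator, so that the $t_l$ and $\pi_l$ are integers of absolute value less than $2^B$. We use a random access machine with words of $O(\log(nB))$ bits, and $\tilde O$ hides powers of $\log(nB)$. Counts of word operations and of bit operations then agree up to hidden factors.

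Suppose that the original traffic values are integers below $2^b$ and that $\pi$ comes from a basis. Each basis vector has at most $n$ nonzero components, all equal to $\pm1$. By Hadamard's inequality, the determinant and cofactors have absolute value at most $n^{M/2}$. Cramer's rule therefore allows

$$B=O(b+M\log n). \tag{2}$$

### An example

We show that lengths of order $M$ occur with small, distinct traffic values, and that the last bits can decide (1).

Let $n\ge9$, $m=n-3$, $K=\lfloor(m^2-1)/3\rfloor$ and $M=3K+1$. List the entries as $e_0,e_1,f_1,g_1,\dots,e_K,f_K,g_K$, with values

$$t(e_0)=1,\qquad t(e_i)=3i-1,\qquad t(f_i)=3i,\qquad t(g_i)=3K+i.$$

Counting from zero, put entry number $\alpha m+\beta$, where $0\le\beta<m$, in row $\beta$ and column $(\alpha+\beta)\bmod m$. Since $m\ge6$, entries at most four apart in the list share no row or column. Finally, move $g_{K-2},g_{K-1},g_K$ to positions $(m,m)$, $(m,m+1)$, $(m+1,m+2)$.

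The following $M$ sets are then modes:

$$\{e_0\},\qquad \{e_{i-1},e_i,f_i\},\quad \{e_i,g_i\},\quad \{f_i,g_i\}\qquad(1\le i\le K).$$

Put $\lambda_{K+1}=0$ and $\lambda_i=(1-\lambda_{i+1})/2$. The respective weights $1-\lambda_1,\ \lambda_i,\ \lambda_i,\ 1-\lambda_i$ are positive and cover each entry exactly once.

On these modes, the equations $\pi(v)=c(v)$ give $\pi(e_0)=1$, $\pi(f_i)=\pi(e_i)$ and $2\pi(e_i)=3i-\pi(e_{i-1})$. They have the unique solution

$$\pi(e_i)=i+\tfrac13+\tfrac23\left(-\tfrac12\right)^i,\qquad \pi(g_i)=3K-\tfrac13-\tfrac23\left(-\tfrac12\right)^i.$$

The modes thus form a nondegenerate feasible basis. For $i\ge1$, the reduced denominator of $\pi(e_i)$ is $2^{i-1}$, so the multipliers occupy $\Omega(n^4)$ bits in all.

Now take a mode without $g_K$. If it contains some $g_i$, adding $g_K$ raises $c$ by less than $K$ and $\pi$ by at least $3K-\frac12$. Otherwise, adding $g_{K-1}$ and $g_K$ raises $c$ by less than $4K$ and $\pi$ by at least $6K-1$. Every solution of (1) therefore contains $g_K$. It must then contain whichever of $g_{K-2},g_{K-1}$ has the larger multiplier, and these multipliers differ by $2^{2-K}$.

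## 3. FORMULATION AS A SEQUENCE OF COMPARISON PROBLEMS

We keep Minoux's parametric scheme. Start with the zero matrix $(a_{ij})$. At step $k=1,\dots,M$, write $-\max(\pi_k,0)$ in the position of entry $k$, and find a permutation $\sigma$ minimizing $\sum_i a_{i\sigma(i)}$. Let $v_k$ be the set of positions of $\sigma$ where $a$ is negative. Every mode extends to a permutation, so $v_k$ maximizes $\pi$ over the empty set and the modes contained in $\{1,\dots,k\}$.

At step $k$, give the *score* $t_k-\pi(v)$ to $v=\{k\}$, and also to $v=v_k$ if it is nonempty. A score is never below the reduced cost of its mode. Conversely, let $v^*$ solve (1), and let $k$ be its last entry. If $v_k\ne\emptyset$, its score is at most $c(v^*)-\pi(v^*)$. If $v_k=\emptyset$, then $\pi_1,\dots,\pi_k\le0$, and the same holds for $\{k\}$. Hence *a mode of least score solves* (1).

We maintain $\sigma$ together with column potentials $\varphi_j$ such that

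$$a_{i\sigma(i)}-\varphi_{\sigma(i)}\le a_{ij}-\varphi_j\qquad\text{for all } i,j. \tag{3}$$

Summing (3) along any permutation shows that $\sigma$ is optimal. Initially $\sigma$ is the identity and $\varphi=0$.

When row $i_0$ has been changed, we restore (3) by the usual shortest augmenting path method (Edmonds and Karp 1972). Put $j_0=\sigma(i_0)$, $S=\{i_0\}$ and $y_{i_0}=0$, and let $U$ be the set of all columns. Repeat the following until $U$ is empty:

- Choose $(i,j)\in S\times U$ with the least *key* $y_i+a_{ij}-\varphi_j$.
- Put $d_j=y_i+a_{ij}$ and $\operatorname{pred}(j)=i$, and remove $j$ from $U$.
- If $j\ne j_0$, add the row $i'=\sigma^{-1}(j)$ to $S$, with $y_{i'}=d_j-a_{i'j}$.

The sequence $j_0,\operatorname{pred}(j_0),\sigma(\operatorname{pred}(j_0)),\dots$ visits columns chosen strictly earlier each time, until it reaches $i_0$. Reassign each column $j$ on this path to $\operatorname{pred}(j)$, and replace $\varphi$ by $d$. We call the whole procedure a *repair*.

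**LEMMA 1.** — *A repair restores* (3). *Each $d_j$ and $y_i$ is obtained as a signed sum of at most $2n$ multipliers.*

*Proof.* — Condition (3) still holds outside row $i_0$. So when a row enters $S$ through column $j$, all its keys are at least $d_j-\varphi_j$, the key just chosen. The chosen keys are therefore nondecreasing.

We claim that $d_j\le y_i+a_{ij}$ for all $i,j$. If $i$ was in $S$ when $j$ was chosen, this follows from the choice. Otherwise,

$$y_i+a_{ij}-\varphi_j\ \ge\ d_{\sigma(i)}-\varphi_{\sigma(i)}\ \ge\ d_j-\varphi_j .$$

Equality holds in the claim for the pairs $(\operatorname{pred}(j),j)$ and for the old pairs $(i,\sigma(i))$ with $i\ne i_0$. The new permutation uses only such pairs, which gives (3) with potentials $d$.

By induction, the $s$-th value $d_j$ computed has at most $2s-1$ terms, and the corresponding $y_{i'}$ has at most $2s$. □

The old potentials do not occur in these sums, so the number of terms does not grow from one repair to the next.

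We now separate the comparisons of a repair into three kinds. The construction combines the binary blocks of Bentley and Saxe (1980) with Spira's (1973) device of keeping one candidate per row.

**LEMMA 2.** — *Apart from forming the sums $d_j$ and $y_i$, a repair requires $O(n^2\log n)$ operations on indices and the following work on the data:*

*(i) $O(n\log n)$ row selections, each minimizing $a_{ij}-\varphi_j$ for one row $i$ over a given set of columns;*

*(ii) for each power of two $r$ with $2\le r\le n$, at most $n/r$ merges. A merge concerns $r$ rows and consists of $n$ comparisons, all specified at once, of the type $y_i+a_{ij}$ against $y_{i'}+a_{i'j}$ with $i,i'$ among those rows;*

*(iii) $O(n\log^2n)$ comparisons between two keys.*

*Proof.* — Partition $S$ into blocks. A new row forms a block by itself, and two blocks of equal size are merged whenever they occur. For each block and each column $j$, store an *owner*: a row of the block minimizing $y_i+a_{ij}$. Merging two blocks compares the two owners of each column. This gives (ii).

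The *candidate* of row $i$ is a column minimizing $a_{ij}-\varphi_j$ among the columns of $U$ that $i$ owns, if there are any. Keep the pairs (row, candidate) in a binary heap ordered by key.

Take any $(i,j)\in S\times U$. Replacing $i$ by the owner of $j$ in its block does not increase the key, and neither does then replacing $j$ by that owner's candidate. So the top of the heap is a valid choice for the repair.

A row's candidate is computed when the row enters $S$, when its block is merged, and when its candidate leaves $U$. Each row takes part in at most $\log_2n$ merges. A column leaving $U$ is the candidate of at most one row per block, and there are at most $1+\log_2n$ blocks. This gives $O(n\log n)$ row selections and heap updates, hence (i) and (iii). Each selection or merge needs $O(n)$ operations on indices. □

## 4. SOLUTION OF THE COMPARISON PROBLEMS. COMPLEXITY BOUNDS

Computing the sums $d_j$ explicitly would already cost about $nB$ bit operations per repair. We therefore leave them unevaluated. A *form* is a list of at most $\Lambda=10n$ terms $\pm x$, where each $x$ is one of the numbers $|t_l|,|\pi_l|$. We use the same letter for a form and for its value. Put

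$$L=2\lceil\log_2n\rceil,\qquad \eta=\frac1{16(L+2)^2},\qquad R=\Lambda/\eta .$$

An *estimate* of $F$ is a number $\widetilde F=\nu2^h$, with integers $|\nu|\le3R$ and $0\le h\le B$, such that

$$|\widetilde F-F|\le\eta|\widetilde F|. \tag{4}$$

An estimate fits in $O(1)$ words. It has the same sign as $F$, zero included, and $|F|/2\le|\widetilde F|\le2|F|$.

Estimates can be found by bisection on fingerprints of prefixes. This idea is known: see Karp and Rabin (1987) for fingerprints, and Nisan (1993) and Viola (2015) for the sign of a sum.

Fix a prime $p>6R$ of $O(\log(nB))$ bits. Tabulate $\lfloor x/2^h\rfloor\bmod p$ for each of the $2M$ numbers $x$ and each $0\le h\le B$. Horner's rule does this in $O(MB)$ word operations. For a form $F=\sum\pm x$, put

$$F_h=\sum\pm\lfloor x/2^h\rfloor .$$

The *test at level $h$* asks whether $|F_h|\le R$. We answer it with $F_h$ replaced by its residue modulo $p$ of least absolute value. This takes time proportional to the number of terms.

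A test may err. Lemmas 3 and 4 concern the *ideal* algorithm, in which every test is answered correctly at the same charge. We remove this assumption in the proof of Theorem 1.

**LEMMA 3.** — *The ideal algorithm estimates a form with $\ell$ terms in time $\tilde O(\ell+1)$. The result does not depend on $p$.*

*Proof.* — We have $F_0=F$ and $F_B=0$, and term by term,

$$|F-2^hF_h|\le2^h\Lambda,\qquad |F_h-2F_{h+1}|\le\Lambda .$$

If $|F_0|\le R$, then $F$ equals its residue and we return it. Otherwise, bisect between levels $0$ and $B$, keeping a negative answer at the lower end and a positive answer at the upper end. This needs no monotonicity, and it finds $h$ with $|F_h|>R\ge|F_{h+1}|$.

Then $|F_h|\le2R+\Lambda\le3R<p/2$, so $F_h$ equals its residue. Return $\widetilde F=2^hF_h$. The error is at most $2^h\Lambda=\eta2^hR\le\eta|\widetilde F|$. □

Applying Lemma 3 to every comparison would cost $\tilde O(n^3)$ per repair, because the forms may have order $n$ terms. The next lemma removes the extra factor $n$. It follows the pattern of sampling and inference of Kane, Lovett and Moran (2019). Its analysis joins the sampling argument of Karger, Klein and Tarjan (1995) to the girth argument used for spanners by Althöfer et al. (1993).

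**LEMMA 4.** — *Let $Y_1,\dots,Y_r$ be forms with at most $2n$ terms each, where $r\le n$. Suppose that $N\le n^2$ questions $q=(i,i',\theta_q)$ are given, each $\theta_q$ being a form with at most two terms. The ideal algorithm finds the signs of all the numbers*

$$\varepsilon_q=Y_i-Y_{i'}+\theta_q$$

*without error, in expected time $\tilde O(N+rn)$.*

*Proof.* — Regard the questions as the edges of a multigraph on $\{1,\dots,r\}$. We work in rounds. Let $N'$ be the number of unanswered questions. If $N'\le8r$, answer them all by Lemma 3.

Otherwise, choose a power of two $\rho$ with $4r/N'\le\rho<8r/N'$, and sample each unanswered question independently with probability $\rho$. Estimate $\varepsilon_e$ for each sampled edge $e$, which also answers it. This takes expected time $\tilde O(rn)$.

For each pair of vertices, find a walk of at most $L$ sampled edges, traversed in either direction, that minimizes $\max|\widetilde\varepsilon_e|$, if such a walk exists. For equal vertices take the empty walk. It suffices to run $L$ rounds of the bottleneck Bellman–Ford recurrence from each vertex, in expected time $\tilde O(r^2)$ in all.

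*Inference.* Let $q=(i,i',\theta_q)$ be unsampled, and suppose that a walk $W$ from $i$ to $i'$ was found. Give each edge of $W$ a sign according to its direction of traversal. The $Y$'s telescope, and

$$\varepsilon_q=\kappa+\sum_{e\in W}\pm\varepsilon_e,\qquad\text{where}\quad \kappa=\theta_q-\sum_{e\in W}\pm\theta_e . \tag{5}$$

The form $\kappa$ has at most $2L+2$ terms, so we can estimate it in time $\tilde O(1)$. Let $\mu$ be the largest of $|\widetilde\kappa|$ and the $|\widetilde\varepsilon_e|$ for $e\in W$.

If $\mu=0$, then $\varepsilon_q=0$. Otherwise compute a number $z$ within $\eta\mu$ of $\widetilde\kappa+\sum\pm\widetilde\varepsilon_e$. To do so, round each term to a multiple of the largest power of two not exceeding $\eta\mu/(L+1)$; the multiples have $O(\log n)$ bits. By (4) and (5),

$$|z-\varepsilon_q|\le(L+2)\eta\mu .$$

If $|z|>(L+2)\eta\mu$, answer $q$ with the sign of $z$, which is correct. Questions not answered in one of these ways go to the next round. A round takes expected time $\tilde O(N'+rn)$.

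*Progress.* For the analysis, order the $N'$ questions by nondecreasing $|\varepsilon_q|$, breaking ties in a fixed way. Call $q$ *light* if no path of at most $L$ sampled edges, all preceding $q$, joins its ends. Loops are not light.

Suppose that $q$ is unsampled and not light. Some admissible walk has all its estimates at most $2|\varepsilon_q|$ in absolute value, so the chosen walk $W$ does too. Hence $|\varepsilon_e|\le4|\varepsilon_q|$ on $W$. By (5), $|\kappa|\le(4L+1)|\varepsilon_q|$, and so

$$\mu\le(8L+2)|\varepsilon_q| .$$

If $\varepsilon_q=0$, then $\mu=0$. Otherwise the choice of $\eta$ gives $(L+2)\eta\mu<|\varepsilon_q|/2<|z|$. In both cases $q$ is answered. Thus only light questions can remain.

The sampled light edges contain no cycle of length at most $L+1$, since the last edge of such a cycle would not be light. There are therefore fewer than $2r$ of them. Indeed, with $2r$ or more edges, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. A breadth-first search to depth $L/2$ in this subgraph would reach more than $2^{L/2}\ge n$ distinct vertices.

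Whether $q$ is light depends only on the sampling of earlier questions. Consequently,

$$\rho\,\mathbb E[\text{number of light questions}]=\mathbb E[\text{number of sampled light questions}]<2r .$$

The expected number of remaining questions is at most $2r/\rho\le N'/2$. After $s$ rounds, some question remains with probability at most $N2^{-s}$. The expected number of rounds is thus $O(\log n)$. □

We can now prove the main result.

**THEOREM 1.** — *Fix $\gamma>0$. Suppose that the $t_l$ and $\pi_l$ are integers of absolute value less than $2^B$. A randomized algorithm solves the column generation subproblem* (1) *exactly, with probability at least $1-(nB)^{-\gamma}$, using*

$$\tilde O(Mn^2+MB)$$

*bit operations in the worst case.*

*Proof.* — Consider first the ideal algorithm. Build the residue table, sort the traffic values using Lemma 3, and carry out the $M$ repairs of Section 3. Keep $\varphi_j$, $d_j$ and $y_i$ as forms. By Lemma 1, writing them costs $O(n^2)$ per repair. We treat the three items of Lemma 2 in turn.

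(i) At the start of the repair, sort every row $i$ by the values $a_{ij}-\varphi_j$. Following Megiddo (1983), we use a parallel method so that the comparisons come in batches: run Batcher's (1968) sorting network, of depth $O(\log^2n)$, on all rows at once. Each layer asks for at most $n^2$ signs of numbers

$$\varphi_{j'}-\varphi_j+(a_{ij}-a_{ij'}).$$

Lemma 4, with $r=n$, answers a layer in expected time $\tilde O(n^2)$. Each row selection is then a scan of at most $n$ ranks.

(ii) A merge asks for $n$ signs of numbers $y_i-y_{i'}+(a_{ij}-a_{i'j})$, involving $r$ of the forms $y_i$. By Lemma 4 it takes expected time $\tilde O(rn)$. There are at most $n/r$ merges for each of $O(\log n)$ values of $r$, so the total is $\tilde O(n^2)$.

(iii) The difference of two keys has at most $8n+2\le\Lambda$ terms. Lemma 3 finds its sign in time $\tilde O(n)$, for a total of $\tilde O(n^2)$.

There are at most $2M$ scores, each a form with at most $n+1$ terms, so the least is found in time $\tilde O(Mn)$. The ideal algorithm is therefore always correct. Its expected number of word operations is at most an explicit bound $\tau=\tilde O(Mn^2+MB)$.

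It remains to deal with wrong tests. A *trial* draws $p$ uniformly from the primes in $[P,2P]$, where $P=(nB)^{\gamma'}$ and $\gamma'$ is a large constant. It then runs the actual algorithm for at most $2\tau$ word operations.

Fix the random bits used for sampling. The ideal run, cut off at the same point, makes at most $2\tau$ tests, and *this list of tests does not depend on $p$*. A test can err only if $|F_h|>R$ and $p$ divides $F_h-u$ for some integer $|u|\le R$. These $2R+1$ integers are nonzero and have absolute value at most $R2^{B+1}$. So at most

$$2\tau\,(2R+1)\,(B+1+\log_2R)=(nB)^{O(1)}$$

primes spoil a test on the list. For every other prime, the actual and ideal runs coincide, by induction on the tests. Since $[P,2P]$ contains $\Omega(P/\log P)$ primes, the probability $\delta$ that the runs differ is below any prescribed inverse power of $nB$ once $\gamma'$ is large enough.

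By Markov's inequality, the ideal run finishes within the limit with probability at least $1/2$. Make $s=\lceil\gamma\log_2(nB)\rceil+2$ independent trials and return the result of the first that finishes. The failure probability is at most $2^{-s}+s\delta$, which is at most $\frac12(nB)^{-\gamma}$ for large $\gamma'$. The primes are drawn by rejection sampling in time $\tilde O(1)$, with a further failure probability of at most $\frac12(nB)^{-\gamma}$. □

Combining Theorem 1 with (2) and $M\le n^2$ gives the following.

**COROLLARY.** — *Suppose that the traffic values are integers below $2^b$, and that the multipliers of a basis are given over their least common denominator. Then* (1) *can be solved exactly, with high probability, in $\tilde O(M(n^2+b))$ bit operations.*

For general multipliers, the term $MB$ in Theorem 1 is necessary.

**PROPOSITION.** — *Let $M=n^2$, with the magnitudes of the data stored in $B$-bit fields. An algorithm that solves every instance of* (1) *with probability at least $2/3$ reads at least $MB/6$ bits in the worst case.*

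*Proof.* — Take all $t_l=1$ and all $\pi_l=0$, then set to one a uniformly random bit among the $MB$ magnitude bits of $\pi$. Every optimal mode contains the altered entry.

Suppose that the algorithm reads at most $s$ bits, and fix its random choices. It can succeed only if its run on the unaltered input reads the chosen bit, or returns a mode containing the chosen entry. Hence $2/3\le s/(MB)+1/n$, and $n\ge2$. □

Lemma 2 also gives a deterministic saving, by Fredman's (1976) device of sorting differences in advance.

**THEOREM 2.** — *For arbitrary real data,* (1) *can be solved deterministically with $O(Mn^{3/2}\log n)$ additions, subtractions and comparisons of reals, and $O(Mn^2\log n)$ operations on indices. For $B$-bit integer data, this takes $\tilde O(Mn^2+Mn^{3/2}B)$ bit operations.*

*Proof.* — Compute $d_j$, $y_i$ and the scores explicitly. For each pair of rows, keep the sorted list of the differences $a_{ij}-a_{i'j}$. For each pair of columns, keep the sorted list of the differences $a_{ij}-a_{ij'}$. Store the rank of every element.

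All differences are initially zero, so the lists are built with $O(n^3)=O(Mn^2)$ operations on indices. Changing one entry moves one element in each of $O(n)$ lists. This costs $O(n\log n)$ operations on reals and $O(n^2)$ on indices.

Once $\varphi_j-\varphi_{j'}$ has been located in its list by bisection, the ranks decide the comparison of $a_{ij}-\varphi_j$ with $a_{ij'}-\varphi_{j'}$ for every $i$. Likewise, locating $y_{i'}-y_i$ decides the comparison of $y_i+a_{ij}$ with $y_{i'}+a_{i'j}$ for every $j$.

Put $w=\lceil\sqrt n\rceil$. We count the operations on reals in one repair.

(i) Divide the columns into at most $w$ groups of size at most $w$. Perform the bisection for every pair within a group, at total cost $O(nw\log n)$. A row selection finds the best column of each group from the ranks, then compares the winners at cost $O(w)$. All selections together cost $O(nw\log n)$.

(ii) In a merge with $r\le w$, perform the bisection for all pairs of its rows. In a merge with $r>w$, make the $n$ comparisons directly. Summing over powers of two gives

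$$O\Big(\sum_{r\le w}\frac nr\,r^2\log n+\sum_{r>w}\frac nr\,n\Big)=O(n^{3/2}\log n).$$

(iii) Compare keys directly, at cost $O(n\log^2n)$.

Sorting the traffic values and comparing the scores fit within the stated bounds. For integer data, every number formed has $B+O(\log n)$ bits. □

## 5. COMPARISON OF THE BOUNDS AND CONCLUSIONS

Table I collects the bounds. Its last column corresponds to the sizes in the example of Section 2.

TABLE I. *Bit operations for one exact solution of* (1), *with logarithmic factors omitted.*

| Method | General bound | $M$ and $B$ of order $n^2$ |
|---|---|---|
| Minoux (1986) | $Mn^2B$ | $n^6$ |
| The same, with Fibonacci heaps | $M^2B$ | $n^6$ |
| Theorem 2 (deterministic) | $Mn^2+Mn^{3/2}B$ | $n^{11/2}$ |
| Theorem 1 (Monte Carlo) | $Mn^2+MB$ | $n^4$ |
| Lower bound (full matrices, general multipliers) | $MB$ | $n^4$ |

(a) Theorem 1 improves on $M^2B$ by a factor of about $\min(M,\,MB/n^2)$. For $B\ge n^2$ its running time is nearly linear in the input size $MB$. It gives no gain for data of word length, nor when $MB\le n^2$. We do not know whether $\tilde O(M^2+MB)$ can be reached for all sparse matrices.

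(b) Randomization need not affect the validity of the final linear programming bound. A returned mode can be checked, and its reduced cost computed exactly, in $\tilde O(nB)$ bit operations. Only a report that no improving mode exists needs confirmation, and a call to Theorem 2 settles it.

(c) These results concern one pricing step and do not bound the number of column generation iterations. They are asymptotic, and we have made no computational experiments.
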